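\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\PdRd}{\mathscr{P}_2(\mathbb{R}^d)}
\newcommand{\Wd}{\mathcal{W}}
\newcommand{\Sk}{\mathcal{S}_k}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\Ck}{\mathcal{C}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{trace}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A Nearest-Point Proof of\\ Subspace Robust Wasserstein Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The subspace robust Wasserstein distance is defined by a ``min-max'' problem
over transport plans and $k$-dimensional subspaces. Paty and Cuturi showed
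that it is also the largest Wasserstein distance over a convex family of
Mahalanobis metrics. Their proof, like that of its recent extension to other
matrix norms, rests on Sion's minimax theorem. We prove their full statement
by constructing an optimal metric directly: it is the point of least norm in
an explicit translated cone of $d\times d$ matrices, rescaled to have trace
$k$. Expanding one square shows that this matrix is both feasible and optimal.
No minimax, separation or fixed point theorem is invoked.
\end{abstract}

\section{Introduction}

Optimal transport (OT) with a quadratic cost charges for displacements in all
directions, including those that carry only noise. The subspace robust
Wasserstein (SRW) distance of \citet{PC19} charges a transport plan only for
its $k$ most expensive directions. It has since been studied for empirical
measures \citep{Vasan25} and used to quantify the bias of Langevin algorithms
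\citep{CPW26}. The main theorem of \citet[Theorem~1]{PC19} expresses its
square as the maximum of an OT cost over the matrices $0\preceq\Omega\preceq I$
of trace $k$. They derive from this formula both the triangle inequality and
their algorithms.

\paragraph{Minimax arguments}
The original proof passes from subspaces to matrices with results of
\citet{Fan49} and \citet{OW93}. It then exchanges the minimum and the maximum
by applying the theorem of \citet{Sion58} on the set of transport plans, and
ends with a lemma on the lifting of couplings. Later work has enlarged the
family of costs. \citet{Dhouib20} study minimax OT over sets of cost matrices,
and \citet{PC20} treat convex functionals of the plan on compact spaces, using
the Fenchel--Moreau and Sion theorems. The closest result is that of
\citet[Theorem~3.4]{Peyre26}, which covers all monotone matrix norms and again
obtains the exchange from Sion's theorem. The central step is thus left to a
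general theorem, itself proved with the KKM lemma \citep{Sion58} or by
connectedness and induction \citep{Komiya88}.

\paragraph{Contributions}
We replace that step by a short computation. Because the trace of $\Omega$ is
fixed, the two bounds $0\preceq\Omega\preceq I$ and the optimality of $\Omega$
can all be written as homogeneous linear inequalities $\dotp{\Omega}{G}\geq0$,
where $G$ runs over three families of matrices. We add nonnegative
combinations of these matrices to the identity, and take the point of the
closure that is nearest to the origin. This point satisfies all the
inequalities, and a single projector shows that it is not zero. We obtain in
this way an exact maximizer, without any topology on transport plans and
without any continuity property of the OT cost as a function of $\Omega$.

Taking a nearest point is a classical device. It underlies the usual proofs of
the separation theorem and of Farkas' lemma \citep[see][]{Dax97}, and the
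treatment of matrix games by \citet{vNM44}. Our contribution is the choice of
a cone for which it yields the SRW formula directly, which we have not seen
elsewhere. The two accompanying lemmas and their arguments are standard; we
prove them in a few lines each, so that no result of the papers above is
assumed.

\paragraph{Paper structure}
Notation and two textbook facts are collected in \S\ref{sec:background}. The
theorem is stated in \S\ref{sec:statement} and proved in
\S\ref{sec:construction}. The two lemmas are proved in
Appendix~\ref{app:proofs}. Appendix~\ref{app:remarks} contains remarks that
the proof does not need.

\section{Background on Optimal Transport}\label{sec:background}

We fix integers $1\leq k\leq d$ and two measures $\mu,\nu$ in $\PdRd$, the set
of Borel probability measures on $\Rd$ with finite second moment. Symmetric
$d\times d$ matrices carry the inner product $\dotp{A}{B}=\tr(AB)$ and the
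associated norm $\|\cdot\|_F$.

\paragraph{Couplings}
The set $\Pi(\mu,\nu)$ of probability measures on $\Rd\times\Rd$ with marginals
$\mu$ and $\nu$ is nonempty and convex. The $2$-Wasserstein distance is given by
\[
  \Wd^2(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int\|x-y\|^2\,d\pi(x,y),
\]
and $T_\#\mu$ is the image of $\mu$ under a Borel map $T:\Rd\to\Rd$. We use two
facts from measure theory. Neither enters the construction of the optimal
metric.
\begin{itemize}
\item[(F1)] \emph{Compactness} \citep[proof of Theorem~4.1]{Villani09}. Every
sequence in $\Pi(\mu,\nu)$ has a subsequence $(\pi_n)$ converging weakly to some
$\pi\in\Pi(\mu,\nu)$, and then $\int c\,d\pi\leq\liminf_n\int c\,d\pi_n$ for all
continuous $c\geq0$. In particular, each such cost $c$ has an optimal plan.
\item[(F2)] \emph{Conditional laws} \citep[Theorem~5.3.1]{AGS08}. There is a
Borel family $(\mu_u)_{u\in\Rd}$ of probability measures such that
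$\mu=\int\mu_u\,d(T_\#\mu)(u)$ and $\mu_u(\{x:T(x)=u\})=1$ for
$T_\#\mu$-almost every $u$.
\end{itemize}

\paragraph{Costs as Inner Products}
For $\Omega\succeq0$, let $d_\Omega^2(x,y)=(x-y)^T\Omega(x-y)$. For
$\pi\in\Pi(\mu,\nu)$, the matrix $V_\pi=\int(x-y)(x-y)^T\,d\pi(x,y)$ has finite
entries, depends affinely on $\pi$, and satisfies
\[
  \int d_\Omega^2\,d\pi=\dotp{\Omega}{V_\pi}.
\]

\section{Duality for Subspace Robust Distances}\label{sec:statement}

Let $\G_k$ be the set of $k$-dimensional subspaces of $\Rd$. The orthogonal
projector $P_E$ onto any $E\in\G_k$ belongs to
\[
  \Rk=\{\Omega : 0\preceq\Omega\preceq I,\ \tr(\Omega)=k\}.
\]

\begin{definition}[\citealp{PC19}]
The SRW distance $\Sk(\mu,\nu)$ is the square root of
\[
  s:=\inf_{\pi\in\Pi(\mu,\nu)}\,\sup_{E\in\G_k}\int\|P_E(x-y)\|^2\,d\pi(x,y)
    =\inf_{\pi\in\Pi(\mu,\nu)}\,\sup_{E\in\G_k}\dotp{P_E}{V_\pi}.
\]
\end{definition}

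The number $s$ is finite, since $0\leq\dotp{P_E}{V_\pi}\leq\tr(V_\pi)$. The
first lemma, which goes back to \citet{Fan49} and \citet{OW93}, says that
against a fixed plan, projectors do as well as any matrix in $\Rk$:

\begin{lemma}\label{lem:projector}
For every symmetric $V$, the function $\Omega\mapsto\dotp{\Omega}{V}$ attains
its maximum over $\Rk$ at a projector $P_E$, $E\in\G_k$.
\end{lemma}

The second one moves $\Omega$ from the cost to the measures:

\begin{lemma}\label{lem:image}
For every $\Omega\succeq0$,
$\ \Wd^2\big({\Omega^{1/2}}_\#\mu,{\Omega^{1/2}}_\#\nu\big)
=\min_{\pi\in\Pi(\mu,\nu)}\int d_\Omega^2\,d\pi$.
\end{lemma}

Our goal is the following statement.

\begin{theorem}[\citealp{PC19}]\label{thm:main}
For all $1\leq k\leq d$ and $\mu,\nu\in\PdRd$,
\begin{align}
  \Sk^2(\mu,\nu)
  &=\min_{\pi\in\Pi(\mu,\nu)}\,\max_{\Omega\in\Rk}\int d_\Omega^2\,d\pi
    \label{eq:minmax}\\
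  &=\max_{\Omega\in\Rk}\,\min_{\pi\in\Pi(\mu,\nu)}\int d_\Omega^2\,d\pi
    \label{eq:maxmin}\\
  &=\max_{\Omega\in\Rk}\,
    \Wd^2\big({\Omega^{1/2}}_\#\mu,{\Omega^{1/2}}_\#\nu\big),
    \label{eq:wass}
\end{align}
and all these minima and maxima are attained.
\end{theorem}

\section{Construction of an Optimal Metric}\label{sec:construction}

Each plan costs at least $s$ for some projector, which depends on the plan.
The substance of Theorem~\ref{thm:main} is that one matrix of $\Rk$ works for
all plans:

\begin{proposition}\label{prop:metric}
There is $\Omega_\star\in\Rk$ such that $\dotp{\Omega_\star}{V_\pi}\geq s$ for
all $\pi\in\Pi(\mu,\nu)$.
\end{proposition}

\begin{proof}
Call \emph{test matrices} the matrices of the three kinds
\[
  uu^T,\qquad I-k\,uu^T,\qquad kV_\pi-sI,
\]
where $u\in\Rd$ is a unit vector and $\pi\in\Pi(\mu,\nu)$. Let $\Ck$ be the set
of all finite sums $X=I+\sum_i t_iG_i$, with $t_i\geq0$ and $G_i$ test matrices.

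We first show that $\Ck$ stays away from the origin. Let $X\in\Ck$. A mixture
of couplings is a coupling, so the terms of the third kind in $X$ merge into a
single term $t(kV_\pi-sI)$, with $t\geq0$ and $\pi\in\Pi(\mu,\nu)$. By
Lemma~\ref{lem:projector} and the definition of $s$, some projector $P=P_E$,
$E\in\G_k$, satisfies $\dotp{P}{V_\pi}\geq s$. Its inner products with $uu^T$,
with $I-k\,uu^T$ and with this $kV_\pi-sI$ are
\[
  \|Pu\|^2,\qquad k\big(1-\|Pu\|^2\big),\qquad k\big(\dotp{P}{V_\pi}-s\big),
\]
which are all nonnegative. Hence
$\sqrt{k}\,\|X\|_F\geq\dotp{P}{X}\geq\dotp{P}{I}=k$.

Now let $D$ be a point of least norm in the closure $\overline{\Ck}$, a nonempty
closed subset of a finite-dimensional space. We have just seen that $D\neq0$.
For every test matrix $G$ and every $t>0$, the matrix $D+tG$ also lies in
$\overline{\Ck}$, so
\[
  0\leq\|D+tG\|_F^2-\|D\|_F^2=2t\dotp{D}{G}+t^2\|G\|_F^2 .
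\]
Dividing by $t$ and letting $t\to0$ gives $\dotp{D}{G}\geq0$. For the three
kinds of test matrices, this reads
\[
  D\succeq0,\qquad kD\preceq\tr(D)\,I,\qquad
  k\dotp{D}{V_\pi}\geq s\tr(D)\quad\text{for all }\pi\in\Pi(\mu,\nu).
\]
Since $D\succeq0$ and $D\neq0$, its trace is positive, and
$\Omega_\star=kD/\tr(D)$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:projector}, $s=\inf_\pi\max_{\Omega\in\Rk}\dotp{\Omega}{V_\pi}$.
By (F1), some minimizing sequence $(\pi_n)$ has a weak limit
$\pi_\star\in\Pi(\mu,\nu)$. For all $\Omega\in\Rk$ and $\pi\in\Pi(\mu,\nu)$, (F1)
and Proposition~\ref{prop:metric} give
\[
  \dotp{\Omega}{V_{\pi_\star}}\leq\liminf_n\,\dotp{\Omega}{V_{\pi_n}}
  \leq s\leq\dotp{\Omega_\star}{V_\pi}.
\]
Therefore \eqref{eq:minmax} and \eqref{eq:maxmin} both equal $s$, with outer
extrema attained at $\pi_\star$ and $\Omega_\star$. The inner extrema are
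attained by Lemma~\ref{lem:projector} and (F1). Finally, \eqref{eq:maxmin} and
\eqref{eq:wass} maximize the same function, by Lemma~\ref{lem:image}.
\end{proof}

\section{Conclusion}

The max-min formula for SRW distances follows from one least-norm problem for
symmetric matrices. The only property of transport plans used to construct the
optimal metric is that they can be mixed. Measure theory is needed in the same
places as for ordinary OT: to obtain optimal plans, and to lift a coupling
through a map that may not be injective.

\begin{thebibliography}{99}\small

\bibitem[Ambrosio et~al.(2008)]{AGS08}
Ambrosio, L., Gigli, N., and Savar\'e, G.
\emph{Gradient Flows in Metric Spaces and in the Space of Probability
Measures}. Birkh\"auser, 2nd edition, 2008.

\bibitem[Chen et~al.(2026)]{CPW26}
Chen, Y., Pedrotti, F., and Whalley, P.~A.
Dimension-free regimes for unadjusted Langevin in ridge-separable models: A
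subspace robust Wasserstein analysis. arXiv:2610.31431, 2026.

\bibitem[Dax(1997)]{Dax97}
Dax, A. An elementary proof of Farkas' lemma.
\emph{SIAM Review}, 39(3):503--507, 1997.

\bibitem[Dhouib et~al.(2020)]{Dhouib20}
Dhouib, S., Redko, I., Kerdoncuff, T., Emonet, R., and Sebban, M.
A Swiss army knife for minimax optimal transport.
In \emph{ICML}, PMLR 119:2504--2513, 2020.

\bibitem[Fan(1949)]{Fan49}
Fan, K. On a theorem of Weyl concerning eigenvalues of linear
transformations~I. \emph{Proc. Natl. Acad. Sci. USA}, 35(11):652--655, 1949.

\bibitem[Komiya(1988)]{Komiya88}
Komiya, H. Elementary proof for Sion's minimax theorem.
\emph{Kodai Math. J.}, 11(1):5--7, 1988.

\bibitem[Overton and Womersley(1993)]{OW93}
Overton, M.~L. and Womersley, R.~S. Optimality conditions and duality theory
for minimizing sums of the largest eigenvalues of symmetric matrices.
\emph{Math. Programming}, 62:321--357, 1993.

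\bibitem[Paty and Cuturi(2019)]{PC19}
Paty, F.-P. and Cuturi, M. Subspace robust Wasserstein distances.
In \emph{ICML}, 2019. arXiv:1901.08949.

\bibitem[Paty and Cuturi(2020)]{PC20}
Paty, F.-P. and Cuturi, M. Regularized optimal transport is ground cost
adversarial. In \emph{ICML}, 2020. arXiv:2002.03967.

\bibitem[Peyr\'e(2026)]{Peyre26}
Peyr\'e, G. Muon dynamics as a spectral Wasserstein flow.
arXiv:2604.04891, 2026.

\bibitem[Sion(1958)]{Sion58}
Sion, M. On general minimax theorems.
\emph{Pacific J. Math.}, 8(1):171--176, 1958.

\bibitem[Vasan(2025)]{Vasan25}
Vasan, D. Convergence rate of empirical measures in the subspace robust
Wasserstein distance. arXiv:2512.04462, 2025.

\bibitem[Villani(2009)]{Villani09}
Villani, C. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem[von Neumann and Morgenstern(1944)]{vNM44}
von Neumann, J. and Morgenstern, O.
\emph{Theory of Games and Economic Behavior}. Princeton University Press, 1944.

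\bibitem[Vu and Lei(2013)]{VuLei13}
Vu, V.~Q. and Lei, J. Minimax sparse principal subspace estimation in high
dimensions. \emph{Ann. Statist.}, 41(6):2905--2947, 2013.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

\paragraph{Proof of Lemma~\ref{lem:projector}.}
The computation is a familiar one; compare \citet[proof of Lemma~4.2]{VuLei13}.
Let $v_1,\dots,v_d$ be orthonormal eigenvectors of $V$, with eigenvalues
$\lambda_1\geq\dots\geq\lambda_d$, and let $E$ be the span of $v_1,\dots,v_k$.
For $\Omega\in\Rk$, the numbers $\omega_i=v_i^T\Omega v_i$ lie in $[0,1]$ and sum
to $k$. Hence
\[
  \dotp{P_E-\Omega}{V}
  =\sum_{i\leq k}(1-\omega_i)(\lambda_i-\lambda_k)
  +\sum_{i>k}\omega_i(\lambda_k-\lambda_i)\geq0. \tag*{$\square$}
\]

\paragraph{Proof of Lemma~\ref{lem:image}.}
Let $T=\Omega^{1/2}$. The image of $\pi\in\Pi(\mu,\nu)$ under
$(x,y)\mapsto(Tx,Ty)$ belongs to $\Pi(T_\#\mu,T_\#\nu)$, and its quadratic cost is
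$\int d_\Omega^2\,d\pi$. Every $\rho\in\Pi(T_\#\mu,T_\#\nu)$ is such an image, by
the usual gluing construction: with the conditional laws of (F2), take
\[
  \pi=\int\mu_u\otimes\nu_v\,d\rho(u,v).
\]
Its marginals are $\mu$ and $\nu$. Its image is $\rho$, because the image of
$\mu_u\otimes\nu_v$ is $\delta_{(u,v)}$ for $\rho$-almost every $(u,v)$. The two
infima are thus taken over the same set of values, and they are attained by
(F1). \hfill$\square$

\section{Additional Remarks}\label{app:remarks}

\paragraph{The selected maximizer.}
Among the maximizers of \eqref{eq:maxmin}, the matrix $\Omega_\star$ has the
least Frobenius norm. Indeed, $I+t(D-I)\in\overline{\Ck}$ for all $t\geq0$, and
its norm is least at $t=1$. This gives $\|D\|_F^2=\tr(D)$, and so
$\|\Omega_\star\|_F=k/\|D\|_F$. Any maximizer $\Omega$ has a nonnegative inner
product with every test matrix, so
$k\leq\dotp{\Omega}{D}\leq\|\Omega\|_F\|D\|_F$.

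\paragraph{The original lifting formula.}
The proof of Lemma~6 of \citet{PC19} lifts $\rho$ by assigning to $A\times B$ the
mass
\[
  \frac{\rho\big(T(A)\times T(B)\big)\,\mu(A)\,\nu(B)}
       {T_\#\mu\big(T(A)\big)\;T_\#\nu\big(T(B)\big)}.
\]
This expression need not be additive. Let $T$ project $\mathbb{R}^2$ on its first
axis, let $\mu=\nu$ be uniform on $a=(0,0)$, $b=(0,1)$, $c=(1,0)$, and let $\rho$
be the diagonal coupling. With $B=\{c\}$, the sets $A=\{a\}$, $\{c\}$ and
$\{a,c\}$ give the values $0$, $1/3$ and $2/9$. The lemma itself is correct, as
the construction in Appendix~\ref{app:proofs} shows.

\end{document}
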